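# A short convergence proof for the three-term RMIL projection algorithm for continuous monotone equations with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Wang, Xia and Ma proved that every infinite run of their three-term Rivaie-Mustafa-Ismail-Leong (RMIL) conjugate gradient projection algorithm satisfies $\liminf_k\|F(a_k)\|=0$, provided that $F$ is continuous and monotone on $\mathbb{R}^n$ and has a zero in the closed convex feasible set. This paper gives a direct, self-contained proof under the same assumptions and for all admissible parameters. Each iteration with residual at least $\varepsilon$ lowers the squared distance to a solution by at least a fixed amount, so there are only finitely many such iterations. The proof needs no contradiction, subsequences, or analysis of rejected trial steps. It also shows that the line search terminates, and it gives the conclusion with $\lim$ in place of $\liminf$.

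**Keywords:** constrained nonlinear equations; monotone mapping; conjugate gradient projection method; backtracking line search; global convergence

## 1. Introduction

Monotone equations with convex constraints arise in compressed sensing, image restoration and machine learning. The problem is to find a point $a$ such that

$$F(a)=0,\quad a\in\Gamma, \tag{1.1}$$

where $\Gamma\subseteq\mathbb{R}^n$ is closed and convex, and $F:\mathbb{R}^n\to\mathbb{R}^n$ is continuous and monotone:

$$(F(a)-F(b))^{\mathrm T}(a-b)\ge 0,\quad a,b\in\mathbb{R}^n. \tag{1.2}$$

Methods for (1.1) either use a Jacobian or an approximation to it, or work with values of $F$ alone. Conjugate gradient projection (CGP) methods are of the second kind. They combine an inexpensive direction with the hyperplane projection of Solodov and Svaiter [1]. When $F$ is Lipschitz continuous, the Lipschitz constant bounds the step size from below, and convergence follows quickly (see [2, Lemma 4.3] for such a bound).

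Several authors have removed the Lipschitz assumption. Feng et al. [3] did so for a family of conjugate gradient methods, and Liu et al. [4] for a three-term CGP method. Ou and Li [5] gave a unified analysis of derivative-free projection methods. Jin et al. [2] proved convergence of the iterates for a general class of directions with Anderson acceleration, and Hamiss et al. [6] recently treated a spectral CGP method. Li et al. [7] introduced the three-term RMIL (TTRMIL) algorithm studied here. Their main result [7, Theorem 1] states that $\liminf_k\|F(a_k)\|=0$ along any infinite run, if (1.1) has a solution.

The shortest earlier proofs known to us without Lipschitz continuity [2, 6, 7] share one indirect argument. They suppose that the residual stays away from zero and deduce that the step sizes vanish. They then extract convergent subsequences of iterates and directions, and take limits in the last rejected line search test and in the descent inequality. The two limits contradict each other.

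This paper replaces that argument with one observation. At step size zero, the line search test holds strictly on a compact set that contains every iterate-direction pair with residual at least $\varepsilon$. It therefore holds on that set for all steps below a common threshold, and the theorem follows by counting iterations.

The underlying principle is classical. Convergence through a decrease that is locally uniform away from solutions goes back at least to Polak [8]. We also recall step-size bounds on compact sets without solutions from Sun's work on continuous projection equations [9]. Our contribution is the short proof obtained by applying this principle to the set of all admissible point-direction pairs, so that the history of the conjugate gradient recursion plays no role. No result of the cited papers is used in the proof.

Section 2 gives the one estimate needed for the search direction. Section 3 states the algorithm and proves the theorem. Section 4 compares the proof with earlier ones, and Section 5 concludes. We write $\|\cdot\|$ for the Euclidean norm, $F_k=F(a_k)$ and $w_{k-1}=F_k-F_{k-1}$.

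## 2. The search direction

The RMIL coefficient was introduced by Rivaie et al. [10], safeguarded by Dai [11], and adapted to nonlinear equations by Xia and Wang [12]. Li et al. [7] added a third term, which gives

$$d_0=-F_0,\qquad d_k=-F_k+\beta_kd_{k-1}+\theta_kw_{k-1},\quad k\ge1, \tag{2.1}$$

where

$$\beta_k=\frac{\min\{|F_k^{\mathrm T}w_{k-1}|,\|F_k\|^2\}}{\mu_1(\|F_k\|^2+\|d_{k-1}\|^2)+\|d_{k-1}\|^2},\qquad
\theta_k=\frac{F_k^{\mathrm T}d_{k-1}}{\mu_2(\|w_{k-1}\|^2+\|d_{k-1}\|^2)+\|d_{k-1}\|^2}, \tag{2.2}$$

and $\mu_1,\mu_2>1$. Set

$$q=\frac1{2\mu_1}+\frac1{2\mu_2}<1.$$

The following lemma collects the coefficient estimates of [7] in a single inequality.

**Lemma 1.** *If $F_0,\dots,F_k$ are nonzero, then $d_k$ is well defined and*

$$\|d_k+F_k\|\le q\|F_k\|. \tag{2.3}$$

*In particular, $\|d_k\|\ge(1-q)\|F_k\|>0$.*

*Proof.* The case $k=0$ is clear. For $k\ge1$, induction gives $d_{k-1}\ne0$, so the denominators in (2.2) are positive. Applying $x^2+y^2\ge2xy$ to them gives

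$$|\beta_k|\,\|d_{k-1}\|\le\frac{\|F_k\|}{2\mu_1},\qquad |\theta_k|\,\|w_{k-1}\|\le\frac{\|F_k\|}{2\mu_2}.$$

Both claims now follow from (2.1) and the triangle inequality. □

## 3. The algorithm and its convergence analysis

Define

$$\varphi(a,d,t)=-F(a+td)^{\mathrm T}d-\kappa t\|F(a+td)\|\,\|d\|^2.$$

The line search of [7] takes $t_k$ to be the largest $t\in\{\xi,\xi\rho,\xi\rho^2,\dots\}$ such that

$$\varphi(a_k,d_k,t)\ge0. \tag{3.1}$$

Let $T_\Gamma$ be the Euclidean projection onto $\Gamma$. We use the standard fact that it is nonexpansive: $\|T_\Gamma[a]-T_\Gamma[b]\|\le\|a-b\|$ for all $a,b\in\mathbb{R}^n$.

**Algorithm 1** (TTRMIL [7])

**Initialization:** Choose $a_0\in\mathbb{R}^n$, $l\in(0,2)$, $\delta\ge0$, $\kappa,\xi>0$, $\rho\in(0,1)$ and $\mu_1,\mu_2>1$. Set $k=0$.

**While** $\|F_k\|>\delta$:

1. Compute $d_k$ from (2.1) and (2.2).
2. Compute $t_k$ from (3.1), and set $b_k=a_k+t_kd_k$.
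3. If $b_k\in\Gamma$ and $\|F(b_k)\|\le\delta$, stop.
4. Otherwise make the following update, and increase $k$ by one:

$$a_{k+1}=T_\Gamma[a_k-l\varpi_kF(b_k)],\qquad \varpi_k=\frac{F(b_k)^{\mathrm T}(a_k-b_k)}{\|F(b_k)\|^2}. \tag{3.2}$$

**Remark 1.** As in [7], the convergence theorem concerns infinite runs. In such a run every update (3.2) is defined, so $F(b_k)\neq0$ for all $k$. The tolerance in [7] is positive, in which case the theorem says that no infinite run exists. We also allow $\delta=0$, to cover the iteration without a tolerance.

The assumptions are those of [7]:

**(H1)** Problem (1.1) has a nonempty solution set $\Gamma_*$.

**(H2)** $F$ is continuous on $\mathbb{R}^n$ and satisfies (1.2).

**Lemma 2.** *Let $F$ be continuous on $\mathbb{R}^n$, let $B$ be a closed ball, and let $\varepsilon>0$. There is $\tau>0$ such that, at every iteration with $a_k\in B$ and $\|F_k\|\ge\varepsilon$, the line search terminates with $t_k>\rho\tau$.*

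*Proof.* By Lemma 1, all these pairs $(a_k,d_k)$ lie in

$$K=\{(a,d):\ a\in B,\ \|F(a)\|\ge\varepsilon,\ \|d+F(a)\|\le q\|F(a)\|\}.$$

This set is closed and bounded because $F$ is continuous. On $K$,

$$\varphi(a,d,0)=\|F(a)\|^2-F(a)^{\mathrm T}(d+F(a))\ge(1-q)\varepsilon^2>0.$$

Since $\varphi$ is uniformly continuous on the compact set $K\times[0,\xi]$, it is positive on $K\times[0,\tau]$ for some $\tau\in(0,\xi]$. The interval $(\rho\tau,\tau]$ contains a trial step $\xi\rho^i$, and this step satisfies (3.1). □

The next lemma is the usual hyperplane projection estimate [1, 7], written with a unit normal.

**Lemma 3.** *Assume (H1) and (H2), and let $a_*\in\Gamma_*$. Whenever $a_{k+1}$ is defined,*

$$\|a_{k+1}-a_*\|^2\le\|a_k-a_*\|^2-l(2-l)\kappa^2(t_k\|d_k\|)^4. \tag{3.3}$$

*Proof.* Put $u=F(b_k)/\|F(b_k)\|$ and $h=u^{\mathrm T}(a_k-b_k)$, so that $a_{k+1}=T_\Gamma[a_k-lhu]$. Multiplying (3.1) at $t=t_k$ by $t_k/\|F(b_k)\|$ gives $h\ge\kappa(t_k\|d_k\|)^2$. Monotonicity and $F(a_*)=0$ give $u^{\mathrm T}(b_k-a_*)\ge0$, that is, $u^{\mathrm T}(a_k-a_*)\ge h$. Since $T_\Gamma$ is nonexpansive and fixes $a_*$,

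$$\|a_{k+1}-a_*\|^2\le\|a_k-a_*-lhu\|^2\le\|a_k-a_*\|^2-l(2-l)h^2.$$

The lower bound on $h$ yields (3.3). □

**Theorem 1.** *Assume (H1) and (H2). Every infinite sequence $\{a_k\}$ generated by Algorithm 1 satisfies*

$$\lim_{k\to\infty}\|F(a_k)\|=0.$$

*Proof.* Fix $a_*\in\Gamma_*$ and $\varepsilon>0$. By (3.3), $\|a_k-a_*\|^2$ never increases, so all iterates lie in the closed ball $B$ with center $a_*$ and radius $\|a_0-a_*\|$. Take $\tau$ from Lemma 2.

If $\|F_k\|\ge\varepsilon$, then $t_k>\rho\tau$, and $\|d_k\|\ge(1-q)\varepsilon$ by Lemma 1. By (3.3), this iteration lowers the squared distance to $a_*$ by at least

$$\eta=l(2-l)\kappa^2\big(\rho\tau(1-q)\varepsilon\big)^4>0.$$

Hence $\|F_k\|\ge\varepsilon$ for at most $\|a_0-a_*\|^2/\eta$ indices $k$. □

This contains [7, Theorem 1]. Nothing below is needed for its proof.

**Remark 2.** Under the hypotheses of Theorem 1, the iterates converge by the standard final step (compare [2, Theorem 4.1]). They are bounded and lie in $\Gamma$ for $k\ge1$, so they have a cluster point $\bar a\in\Gamma$. Theorem 1 gives $F(\bar a)=0$. Then $\|a_k-\bar a\|$ is nonincreasing by (3.3), and so it tends to zero.

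**Remark 3.** The restriction to infinite runs excludes a possible breakdown of the algorithm in [7]. If $F(b_k)=0$ and $b_k\notin\Gamma$, then $\varpi_k$ is $0/0$. For example, take $\Gamma=[0,\infty)$, $F(a)=\max\{2a,0\}$, $a_0=\xi=1$ and $\delta<2$, which give $b_0=-1$.

The breakdown disappears if the line search also rejects zeros of $F$ outside $\Gamma$. All the proofs above remain valid, because $\varphi(a,d,t)>0$ forces $F(a+td)\ne0$. With this safeguard, (H1), (H2) and $\delta>0$, the count in Theorem 1 with $\varepsilon=\delta$ shows that a stopping test is met after at most $\|a_0-a_*\|^2/\eta$ updates.

## 4. Comparison with earlier proofs

Table 1 lists the steps of the proof in [7] and what replaces them. The last five rows form the indirect argument that also appears in [2, Lemma 4.2 and Theorem 4.1] and [6, Lemma 9 and Theorem 1].

**Table 1.** Steps of the two proofs.

| Step | In [7] | Here |
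|---|---|---|
| Direction estimates | Lemma 1, three inequalities | All follow from (2.3) |
| Termination of the line search | Lemma 2, proof referred to another paper | Proved in Lemma 2 |
| Distance inequality | Lemmas 3 and 4 | Lemma 3 |
| Step lengths tend to zero | Lemma 4 | Replaced by a count |
| Contradiction hypothesis gives $t_k\to0$ | Theorem 1 | Not needed |
| Subsequences of $a_k$ and $d_k$ | Theorem 1 | Not needed |
| Limit in the rejected test | (3.11) | Not needed |
| Limit in the descent inequality | (3.12) | Not needed |

The earlier approach examines the line search near $t=0$ twice: at a fixed iterate to show that backtracking ends, and along a subsequence to reach the contradiction. Lemma 2 does this once, on a compact set, with essentially the work of the termination argument alone. The conclusion $\|F_k\|\to0$ also follows from earlier analyses such as [2], after convergence of the iterates has been established. Here it comes directly.

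The threshold $\tau$, and with it the iteration count, can also be made explicit. In the setting of Lemma 2, let $B'$ be the ball $B$ with its radius increased by one, and let $M>0$ bound $\|F\|$ on $B'$. Choose $r\in(0,1]$ such that $\|F(x)-F(y)\|\le(1-q)\varepsilon/2$ whenever $x,y\in B'$ and $\|x-y\|\le r$. Then Lemma 2 holds with

$$\tau=\min\Big\{\xi,\ \frac r{2M},\ \frac1{2\kappa M}\Big\}.$$

To see this, let $(a,d)\in K$, $0\le t\le\tau$ and $G=F(a+td)$. Since $\|d\|\le2M$, we have $\|td\|\le r$, so $\|G-F(a)\|\le(1-q)\|F(a)\|/2$. Therefore

$$\|G+d\|\le\frac{1+q}2\|F(a)\|\le\|G\|.$$

Squaring the outer terms gives $-G^{\mathrm T}d\ge\frac12\|d\|^2\ge\kappa t\|G\|\|d\|^2$, which is the line search test.

## 5. Conclusions

For a continuous monotone mapping on $\mathbb{R}^n$ with a feasible zero, the convergence theorem for the TTRMIL algorithm follows from a uniform form of line search termination and the standard distance inequality. Together they bound the number of iterations whose residual is at least any given positive level. The formulas for $\beta_k$ and $\theta_k$ enter only through (2.3), so the same proof covers Algorithm 1 with any direction rule that satisfies (2.3) for a fixed $q<1$.

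## Use of AI tools declaration

This article was written by an AI system.
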